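\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Convergence and Divergence of a Randomized Newton Method at Degenerate Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton's method, with and without state-dependent Gaussian noise, at a unique global minimizer with singular Hessian. In two dimensions the randomized method converges almost surely whenever the objective grows faster than the sixth power of the distance to the minimizer. This exponent is sharp. At a sixth-order minimum, pairs of Newton steps are governed by a rational map of one variable, and an attracting cycle of this map decides between almost sure convergence and almost sure divergence. We obtain a coercive polynomial with a single critical point on which Newton's method fails to converge from almost every starting point. We also show that convergence is undecidable in the real-number model, already for a one-parameter family.
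\end{abstract}

\section{Introduction}

Newton's method is usually expected to succeed once it is close to a minimizer, and a singular Hessian is expected to cost only speed. In one variable this is true for every analytic function. Randomized global methods rely on the same expectation: noise brings the iterates near the global minimizer, and the Newton step is trusted to finish.

Noise scaled by the objective value was analyzed for gradient descent in \cite{Woj,ERY}. Huynh and Engquist \cite{HE} added Gaussian noise of amplitude $f^\alpha$, $\alpha>1$, to the Newton step on the torus. They proved almost sure convergence to a unique global minimizer with positive definite Hessian. They also point to overparameterized models, where the Hessian is singular. Their exploration argument does not use nondegeneracy, and it asks very little of the local dynamics: capture with positive probability is enough. It is therefore natural to ask whether their scheme converges for every analytic objective with a unique minimizer.

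The classical theory of singular roots gives linear convergence from a cone or a starlike domain, under a regularity condition \cite{Red,Gri}. At a minimizer whose Hessian is singular but nonzero, this condition typically fails. The work closest to ours is that of Griewank and Osborne \cite{GO}. They reduced the simplest irregular case to a rational recurrence in one variable, and found convergence, divergence and chaos for systems of equations. For minimizers that case corresponds to order four, where minimality forces the favorable sign. More recent guarantees change the iteration, by regularization under error bounds \cite{RB,LW}, by deflation or path following \cite{LVZ,KKZ}, or by adaptive gradient steps under fourth-order growth \cite{DDJ}. We know of no earlier example of a strict analytic minimizer whose Newton basin has measure zero.

We show that the answer to the question is negative, and we find where convergence is lost. Consider
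\begin{equation}\label{eq:example}
P_a(x,y)=q(y+ax^2)+x^6,\qquad q(u)=u^2-u^3+u^4 .
\end{equation}
This polynomial is coercive, and its only critical point is the global minimizer at the origin. For $a=10$, Newton's method converges from a nonempty open set. For $a=11$, it fails to converge from almost every point of the plane. On periodic versions of these functions, the scheme of \cite{HE} converges almost surely in the first case, and has almost surely dense iterates in the second. Both facts follow from a criterion for general sixth-order minima in the plane (Theorem \ref{thm:main}). No failure occurs in the plane below order six (Theorem \ref{thm:positive}). Finally, parameters of both kinds accumulate at uncountably many values of $a$. Hence no algorithm over the reals can decide convergence from the coefficients (Theorem \ref{thm:undecidable}). This is an analogue of Arnold's theorem on the algebraic unsolvability of Lyapunov stability \cite{Arn}. It differs from the undecidability result in \cite{BCSS}, which concerns the starting points for one fixed polynomial.

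The proof has three parts. A zero--one law reduces the problem to a neighborhood of the minimizer. We then find a thin region, the trap, in which the distance to the minimizer changes by a computable factor per cycle. The main work is to show that almost no orbit can stay near the minimizer while avoiding the trap. For this we construct a density that is contracted by the dynamics, an idea familiar from \cite{PY,Ran}.

\section{Statement of Results and Proofs}

We work on $\T^d=(\R/2\pi\mathbb Z)^d$. Write $H=\nabla^2f$, and let $T(z)=z-H(z)^{-1}\nabla f(z)$ be the Newton map. The letter $C$ denotes positive constants that may change from line to line. We write $A\asymp B$ if $|A|/|B|$ is bounded above and below by positive constants.

\subsection*{Assumptions}

The first assumption is in force throughout.
\begin{itemize}
\item[\textbf{A1}] $f\in C^2(\T^d)$ has a unique global minimizer $z^*$, with $f(z^*)=0$, and $f$ is $C^\infty$ near $z^*$.
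\end{itemize}
We place $z^*$ at the origin. When $\ker H(z^*)$ is a line, we use orthogonal coordinates $z=(x,y)\in\R\times\R^{d-1}$ with $x$ along that line. The equation $f_y(x,\psi(x))=0$ then defines a smooth valley $y=\psi(x)$, with $\psi(0)=\psi'(0)=0$. Put $g(x)=f(x,\psi(x))$.
\begin{itemize}
\item[\textbf{A2}] $\ker H(z^*)$ is a line, and $g(x)=\gamma x^N+O(|x|^{N+1})$ with $\gamma>0$.
\end{itemize}
The \emph{order} $N$ is even and at least four. For $d=2$ and $N=6$, define
\begin{equation}\label{eq:c}
c=\frac{f_{xxy}^2\,(3f_{xyy}^2-4f_{xxy}f_{yyy})}{3\cdot2^{16}\,\gamma f_{yy}^3},\qquad
R_c(w)=1-\frac{c}{w^4},\qquad m(w)=\frac{4w}{4w+1},
\end{equation}
with all derivatives taken at $z^*$. Call $c\ne0$ \emph{regular} if the orbit of $1$ under $R=R_c$ converges to an attracting cycle $\Gamma$, and the closure $\Pi$ of this orbit contains neither $0$ nor $-1/4$. In that case $\Pi$ is a compact subset of $\R$, and we set
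\[
\Lambda(c)=\prod_{w\in\Gamma}|m(w)| .
\]
\begin{itemize}
\item[\textbf{A3}] $d=2$, $N=6$, and $c$ is regular.
\end{itemize}

\begin{remark}\label{rem:open}
The critical points of $R$ on the Riemann sphere are $0$ and $\infty$, and $0\mapsto\infty\mapsto1$. Every attracting cycle attracts a critical point \cite[Theorem 8.6]{Mil}. So there is at most one such cycle, and it attracts the orbit of $1$. The regular parameters form an open set on which $\Lambda$ is continuous.
\end{remark}

\begin{proposition}\label{prop:step}
Assume \textbf{A2}. Put $u=y-\psi(x)$ and $F(x,u)=f(x,\psi(x)+u)$. Write the Newton step as $(\Delta,\psi'(x)\Delta+v)$. Near the origin,
\begin{equation}\label{eq:step}
\Delta=-\frac{g'(x)+O(|u|^2)}{g''(x)-\psi''(x)\cdot F_u+O(|u|^2)},\qquad u+v=O(|u|^2+|u||\Delta|),
\end{equation}
and $H$ is invertible exactly where the denominator is nonzero. For small $\Delta$, the $u$-coordinate of the new point is
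\begin{equation}\label{eq:uplus}
u^+=u+v-\big[\psi(x+\Delta)-\psi(x)-\psi'(x)\Delta\big].
\end{equation}
\end{proposition}

\begin{proof}
In the variables $(\Delta,v)$ the gradient of $f$ is $(F_x,F_u)$. Its Hessian is that of $F$, with $F_{xx}$ replaced by $F_{xx}-\psi''\cdot F_u$. Elimination gives
\begin{equation}\label{eq:exact}
v=-F_{uu}^{-1}(F_u+F_{xu}\Delta),\qquad
\Delta=-\frac{F_x-F_{xu}\cdot F_{uu}^{-1}F_u}{F_{xx}-\psi''\cdot F_u-F_{xu}\cdot F_{uu}^{-1}F_{xu}} .
\end{equation}
Now expand in $u$, using $F(x,0)=g(x)$ and $F_u(x,0)=0$.
\end{proof}

The scheme of \cite{HE} is
\begin{equation}\label{eq:scheme}
X_{n+1}=\begin{cases}T(X_n)+f(X_n)^\alpha Z_n,&\det H(X_n)\ne0,\\ X_n+f(X_n)^\alpha Z_n,&\det H(X_n)=0,\end{cases}
\end{equation}
with independent $Z_n\sim N(0,I_d)$. We fix any $\alpha>1$ and always take $X_0\ne z^*$. Each $X_n$ with $n\ge1$ then has a density. Our first lemma sharpens the exploration argument of \cite{HE}.

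\begin{lemma}[Zero--one law]\label{lem:zeroone}
Either $X_n\to z^*$ almost surely for every $X_0$, or $\{X_n\}$ is almost surely dense in $\T^d$ for every $X_0$.
\end{lemma}

\begin{proof}
Let $p(z)$ be the probability of convergence to $z^*$ from $z$. For each $\eta>0$, the transition density from points of $\{f\ge\eta\}$ has a uniform positive lower bound. A path that does not converge to $z^*$ visits one of these sets infinitely often. By the conditional Borel--Cantelli lemma, almost every such path is dense.

If $p=0$ almost everywhere, then $p(z)=0$ for all $z\ne z^*$, and the second alternative holds. Otherwise $p$ is bounded below by a positive constant on each set $\{f\ge\eta\}$. By L\'evy's zero--one law, $p(X_n)\to0$ on almost every path that does not converge to $z^*$. Such paths therefore have probability zero.
\end{proof}

We next replace the noise by a deterministic class of errors. Put $\kappa=(\alpha-1)/2$. Call step $n$ \emph{tame} if $|Z_n|\le f(X_n)^{-\kappa}$. By Markov's inequality,
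\begin{equation}\label{eq:wild}
\mathbb P(\text{step $n$ is not tame}\mid Z_0,\dots,Z_{n-1})\le Cf(X_n).
\end{equation}
A \emph{perturbed orbit} is a sequence of points with invertible Hessians such that
\begin{equation}\label{eq:perturbed}
z_{n+1}=T(z_n)+e_n(f(z_n)),\qquad e_n\in C^1,\quad e_n(0)=0,\quad |e_n'(t)|\le Kt^\kappa .
\end{equation}
Newton orbits are the case $e_n=0$. To include tame steps, take a smooth cutoff $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set $e_n(t)=t^\alpha\chi_0(|Z_n|t^\kappa)Z_n$. This function depends only on $Z_n$. It satisfies \eqref{eq:perturbed} with a constant $K$ independent of $Z_n$, which we now fix.

\begin{lemma}[Capture]\label{lem:capture}
Let $O$ be an open set with $z^*$ in its closure. Suppose that perturbed orbits starting in $O$ exist for all time and satisfy $|z_n|\le C\lambda^n|z_0|$, with fixed $C$ and $\lambda<1$. Then $X_n\to z^*$ almost surely for every $X_0$.
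\end{lemma}

\begin{proof}
Start in $O$. By \eqref{eq:wild}, the probability that some step is the first one that is not tame is at most $C\sum_n\lambda^n|X_0|$. This is less than one for $X_0$ near $z^*$. Apply Lemma \ref{lem:zeroone}.
\end{proof}

\begin{theorem}[Convergence below order six]\label{thm:positive}
Assume \textbf{A1}. Then $X_n\to z^*$ almost surely in each of the following cases.
\begin{enumerate}
\item[(a)] \textbf{A2} holds and $\psi(x)=O(|x|^{N/2})$. This includes $N=4$ in every dimension.
\item[(b)] The first nonzero homogeneous term $Q$ of the Taylor series of $f$ has degree $N\ge4$, and $\det\nabla^2Q\not\equiv0$.
\item[(c)] $d=2$ and $f(z)/|z|^6\to\infty$ as $z\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $k=N/2$ and $H_0=f_{yy}(0)$, and write $\psi(x)=x^k\psi_0+O(|x|^{k+1})$. Define
\[
\tau=-\frac{k(k-1)\,\psi_0\cdot H_0u}{N\gamma x^k},\qquad
O=\big\{0<x<\varepsilon,\ |u|<2^k(k|\psi_0|+1)x^k,\ \tau>-\tfrac12\big\}.
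\]
On $O$ the perturbation is $o(x^N)$, and \eqref{eq:step} gives $\Delta=-x(1+o(1))/(N-1+\tau)$ as $\varepsilon\to0$. Since $\tau$ is bounded, the next point $(x',u')$ has $x/2\le x'\le\lambda x$ for some $\lambda<1$. By \eqref{eq:uplus} and the convexity of $x^k$ on $(0,\infty)$,
\[
u'=-t\,x^k\psi_0+o(x^k),\qquad 0\le t\le k .
\]
As $H_0$ is positive definite, $\tau'\ge-o(1)$. Thus $O$ is invariant for small $\varepsilon$, and Lemma \ref{lem:capture} applies.

(b) This is the cone construction of \cite{Red,Gri}. Choose a unit vector $\omega$ with $\nabla^2Q(\omega)$ invertible. Euler's identity gives $z'=\frac{N-2}{N-1}z+O(|z|^2)$ in a cone around $\omega$. The direction changes by $O(|z|)$, while $|z|^{1/2}$ decreases by a fixed fraction. So the set $\{z\ne0:\ |z/|z|-\omega|+|z|^{1/2}<\eta\}$ is invariant for small $\eta$, and Lemma \ref{lem:capture} applies.

(c) If $H(z^*)$ has rank two, apply Lemma \ref{lem:capture} to a small ball. If it has rank one, then $N=4$ and (a) applies. If $H(z^*)=0$, the cubic term vanishes because $f\ge0$. The quartic term $Q$ is positive definite, since along a line where it vanishes, $f\ge0$ would force $f=O(|z|^6)$. Its Hessian is positive definite at a minimizer of $Q$ on the unit circle, so (b) applies.
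\end{proof}

We now assume \textbf{A1}--\textbf{A3}, through the proof of Theorem \ref{thm:main}. Since $c\ne0$, we have $f_{xxy}\ne0$. Rescaling $x$, $y$ and $f$ preserves Newton's method and $c$. It changes only the constant $K$, the period lattice, and areas by a constant factor. So we may take $f_{yy}=f_{xxy}=1$ and $\gamma=1/6$, whence $\psi''(0)=-1$. By \eqref{eq:uplus} and \eqref{eq:exact},
\begin{equation}\label{eq:plane}
\Delta=-\frac{g'(x)+b_1u^2}{g''(x)+b_2u},\qquad u+v=b_3u^2+b_4u\Delta,\qquad u^+=u+v+b_5\Delta^2 .
\end{equation}
Here $b_1,\dots,b_4$ are smooth in $(x,u)$, and $b_5$ is smooth in $(x,\Delta)$. At the origin,
\[
(b_1,\dots,b_5)=\big(-\tfrac12f_{xyy},\,1,\,\tfrac12f_{yyy},\,-f_{xyy},\,\tfrac12\big),\qquad
\beta:=-\big(b_3-b_1b_4+\tfrac12b_1^2\big)=4096\,c .
\]

Let $V=\{|x|<\varepsilon,\ |u|<\varepsilon\}$. On $V$ we have $f\asymp x^6+u^2$. For fixed $M\ge100$ and small $\varepsilon$, we divide $V\setminus\{0\}$ into five regions:
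\begin{gather*}
\cA:\ |u|\le Mx^4,\qquad \cG_1:\ Mx^4<|u|<|x|^{7/2}/M,\qquad \cP:\ |x|^{7/2}/M\le|u|\le M|x|^3,\\
\cG_2:\ M|x|^3<|u|<x^2/M,\qquad \cS:\ |u|\ge x^2/M .
\end{gather*}
Wherever $\tau=u/x^4$ is bounded, define $w$ and $\xi$ by the exact relations
\begin{equation}\label{eq:w}
\Delta=-\frac{x}{4w+1},\qquad \xi=x+\Delta=m(w)\,x .
\end{equation}
By \eqref{eq:plane}, $w=1+\tau/4+O(x)$ is a smooth function of $(x,\tau)$, including at $x=0$. Hence $\tau$ is a smooth function of $(x,w)$. The Hessian is singular on the curve $w=-1/4$.

Primes on coordinates denote successive points of a perturbed orbit. Asymptotic notation refers to $\varepsilon\to0$ with the other constants fixed, uniformly in the perturbations. On $\cS$ and $\cP$ we write $r=o_1(\rho)$ if $r$, $(|x|+|u|)\partial_xr$ and $u\,\partial_ur$ are all $o(|\rho|)$.

\begin{lemma}[Local Newton estimates]\label{lem:local}
For every fixed $M\ge100$ and $\delta>0$, the following hold.
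\begin{enumerate}
\item[(i)] On $\cS$, $\ x'=x-b_1(0)u+o_1(u)$ and $u'=-\beta u^2+o_1(u^2)$.
\item[(ii)] On $\cP$, $\ x'=x(1+o_1(1))$ and $u'=\frac{x^{10}}{2u^2}(1+o_1(1))$.
\item[(iii)] A step from $\cG_1$ that stays in $V$ lands in $\cG_2$. A step from $\cG_2$ gives $x'\neq0$ and $|\tau'|\le C_0M^{-2}$, where $C_0$ does not depend on $M$.
\item[(iv)] On the part of $\cA$ where $|w|\ge\delta$ and $|\xi|\le2\varepsilon$,
\[
x''=\xi\,(1+o(1)),\qquad w''=R(w)+o(1).
\]
Both errors are $C^1$-small as functions of $(\log|\xi|,w)$, including across $w=-1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(|x|+|u|)|F_x|+|uF_u|\le Cf$. So on $\cS$ and $\cP$ the perturbation changes both new coordinates by $o_1(f)$. Elsewhere it changes them by $o(f)$.

On $\cS$, $|x|+|u|\le C|u|^{1/2}$. Hence $g'=o_1(u^2)$, $g''=o_1(u)$ and $f\asymp u^2$. Then $\Delta=-b_1(0)u+o_1(u)$, and (i) follows from \eqref{eq:plane}.

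On $\cP$, $u^2=o_1(x^5)$ and $g''=o_1(u)$, so $\Delta=-(x^5/u)(1+o_1(1))$. Moreover $\Delta=o_1(x)$, $u=o_1(\Delta)$ and $f=O(x^6)=o(\Delta^2)$. This gives (ii).

On $\cG_1$, $0.9\le|u\Delta/x^5|\le1.1$. Thus $|x'/x-1|\le0.02$ and $u'=\frac12\Delta^2(1+o(1))$. This value lies between $0.4M^2|x|^3$ and $0.7x^2/M^2$, so the new point is in $\cG_2$. On $\cG_2$,
\[
|\Delta|\le C(|x|^5/|u|+|u|)\le Cx^2/M,
\]
with $C$ independent of $M$. Substituting in \eqref{eq:plane} proves (iii).

For (iv), write $x=\xi(4w+1)/(4w)$ and $\Delta=-\xi/(4w)$. Then $u=O(\xi^4)$ and $f=O(\xi^6)$, and these bounds persist under $\xi\partial_\xi$ and $\partial_w$. Hence
\[
x'=\xi(1+o(1)),\qquad u'=\frac{\xi^2}{32w^2}(1+o(1)),
\]
with $C^1$-small errors. Apply (i), with a larger constant in place of $M$. This gives $x''=\xi(1+o(1))$ and $\tau''=-\beta/(1024w^4)+o(1)$. Therefore $w''=1-c/w^4+o(1)$.
\end{proof}

Part (iv) explains the difference between orders four and six. A step along the curved valley always lands on its outer side, where $u>0$ adds curvature. At order six, the next step barely moves $x$ and replaces $u$ by $-\beta u^2$. This is comparable to $g''(x)$ and may have the opposite sign, so the following step can point away from the minimizer.

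We need one fact about the limiting map.

\begin{lemma}[Escape for the limiting map]\label{lem:oned}
Let $\chi:\R\to[0,1]$ be continuous with compact support disjoint from $\Pi$, and put
\[
L\varphi(w')=\sum_{w\in\R:\ R(w)=w'}\frac{\chi(w)\varphi(w)}{|R'(w)|}.
\]
There are a continuous $\varphi\ge1$ and $\theta_0<1$ such that $L\varphi\le\theta_0\varphi$ on $\operatorname{supp}\chi$.
\end{lemma}

\begin{proof}
Both critical points are attracted to $\Gamma$, so $R$ is hyperbolic. By \cite[Theorem 19.1]{Mil}, the basin of $\Gamma$ is the complement of the Julia set, and on that set $|(R^n)'|$ grows exponentially and uniformly. Let $J$ be the real part of the Julia set. It is compact and avoids $0$ and $\Pi$. It contains no interval, because the iterates of such an interval would be arbitrarily long intervals in $J$.

The inverse branches of $R^n$ are univalent on every disk disjoint from $\Pi$, and they omit $1$ and $\infty$. By Koebe's theorem they have uniformly bounded distortion on the concentric disk of half the radius. Fix a small $r>0$. By compactness, each interval of radius $r$ centered on $J$ has a fixed positive fraction of its length outside $J$. Pulling these intervals back along orbits shows that $J$ has no Lebesgue density point. So almost every real orbit converges to $\Gamma$.

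Let $Y$ be the $r$-neighborhood of $\operatorname{supp}\chi$, and let $w'\in\operatorname{supp}\chi$. Bounded distortion gives $L^n1(w')\le C\sum_j|I_j|$. Here the $I_j$ are disjoint preimages of $(w'-r,w'+r)$ under $R^n$, each meeting $\operatorname{supp}\chi$. They lie in a fixed bounded interval $I$, by Koebe's one-quarter theorem and the omission of $1$. Thus
\[
L^n1(w')\le C\,|I\cap R^{-n}(Y)|\longrightarrow0
\]
uniformly in $w'$. Choose $n$ with $L^n1\le\frac12$ on $\operatorname{supp}\chi$, and put $\varphi=\sum_{i<n}L^i1$. The operator $L$ preserves continuity, since the real preimages $\pm(c/(1-w'))^{1/4}$ leave $\operatorname{supp}\chi$ as $w'\to1$. On the compact set $\operatorname{supp}\chi$ we have $L\varphi\le\varphi-\frac12$, which proves the claim.
\end{proof}

We now fix the constants. Choose a bounded open set $W\supset\Pi$ with $R(\overline W)\subset W$, whose closure lies in the basin of $\Gamma$ and avoids $0$ and $-1/4$. Small intervals around $\Gamma$ and around the finitely many remaining points of the orbit of $1$ will do. Define the \emph{trap}
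\[
\cT=\{z\in\cA:\ w\in W\}.
\]
Take $M$ so large that $4|w-1|<M/2$ on $W$, and that the steps from $\cG_2$ in Lemma \ref{lem:local}(iii) have $w'\in W$. Then take $\delta<1/8$ with $[-\delta,\delta]\cap W=\emptyset$ and $4|c|\delta^{-4}>2M$.

\begin{lemma}[Few orbits avoid the trap]\label{lem:area}
For small $\varepsilon$ there are $C$ and $\theta<1$ with the following property. For every sequence of perturbations, the set of $z_0$ whose perturbed orbit lies in $V\setminus\cT$ at times $0,\dots,n$ has area at most $C\theta^n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the regions that matter.} Put
\[
\cA_0=\{z\in\cA:|w|<|x|^{1/9}\},\qquad \cA_1=\{z\in\cA:|w|\ge\delta,\ w\notin W\}.
\]
Call the points of $\cA_0\cup\cA_1\cup\cP\cup\cS$ \emph{live}. We claim that an orbit which stays in $V$ reaches $\cT$ within four steps from any other point. For $\cG_1$ and $\cG_2$ this is Lemma \ref{lem:local}(iii). In the remaining case $z\in\cA$ and $|x|^{1/9}\le|w|<\delta$. Then $\Delta\asymp x$, $\xi\asymp xw$ and $u'=\frac12\Delta^2(1+o(1))$. Lemma \ref{lem:local}(i) gives
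\[
x''=\xi+O(x^2)=\xi(1+o(1)),\qquad \tau''=-4cw^{-4}(1+o(1)).
\]
So $M<|\tau''|\le C|x|^{-4/9}=o(|x''|^{-1/2})$. Hence $z''\in\cG_1$, which proves the claim.

Call a step \emph{long} if it returns to $V$ only after reduction by a nonzero period. Among live points this can happen only in $\cA_1$, since $\Delta=O(\varepsilon)$ elsewhere. A \emph{transition} consists of two steps if it starts in $\cA_1$ with a step that is not long, and of one step otherwise. We consider only transitions that stay in $V$ and join live points.

\emph{Step 2: a density.} Apply Lemma \ref{lem:oned} with $\chi=1$ near $[-M,M]\setminus W$. Choose $s\in(0,1/20)$ with $\theta_1:=\theta_0(1+1/(4\delta))^s<1$. Define
\[
h=\begin{cases}
\varphi(w)\,|x|^{s-5}&\text{on }\cA_0\cup\cA_1,\\
|x|^{-0.95}|u|^{-1}&\text{on }\cP\cap\{u>0\},\\
\frac12|x|^{-0.95}|u|^{-1}&\text{on }\cP\cap\{u<0\},\\
(|x|+|u|)^{-0.9}|u|^{-1.01}&\text{on }\cS .
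\end{cases}
\]
Then $h\ge1/(2\varepsilon)$. Also $h$ is integrable: after one integration we are left with $C|x|^{s-1}$ on $\cA$, with $C|x|^{-0.95}\log(1/|x|)$ on $\cP$, and with $C|u|^{-0.96}$ on $\cS$.

We estimate the image of $h\,dx\,du$ under each kind of transition. Its density is the sum, over preimages, of $h$ divided by the absolute Jacobian. To count preimages we use the following fact. A $C^1$ map on a convex box is injective if, after rescaling, its differential is within $o(1)$ of a fixed invertible matrix.

\emph{Step 3: transitions from $\cS$.} By Lemma \ref{lem:local}(i), the Jacobian is $-2\beta u(1+o(1))$. The preimages of a point lie in two boxes of side $o(|u|)$, one for each sign of $u$. On each box the rows of the differential are $(1,-b_1(0))+o(1)$ and $u\,[(0,-2\beta)+o(1)]$. So there are at most two preimages. Since $|x'|+|u'|\le C(|x|+|u|)$, the image density is at most
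\[
C(|x'|+|u'|)^{-0.9}|u'|^{-1.005}.
\]
This is $o(h)$ on $\cS$. Every image point satisfies $|u'|\ge x'^4/C$. Hence the density is at most $C|x'|^{-0.92}|u'|^{-1}$ on $\cP$, and at most $C|x'|^{-4.92}$ on $\cA$. It is $o(h)$ there too.

\emph{Step 4: transitions from $\cP$.} In the coordinates $(\log|x|,\log|u|)$, the step is $C^1$-close to an affine map of determinant $-2$. It preserves the sign of $x$ and gives $u'>0$. There is at most one preimage for each sign of $u$. The image density is therefore at most
\[
\big(\tfrac12+\tfrac14+o(1)\big)|x'|^{-0.95}|u'|^{-1}.
\]
On $\cP$ this gives the bound $(\frac34+o(1))h$. Image points satisfy $x'^4/C\le u'\le C|x'|^3$. So none lies in $\cS$, and on $\cA$ the density is at most $C|x'|^{-4.95}=o(h)$.

\emph{Step 5: double steps from $\cA_1$.} These end with $\tau''$ bounded, so a live endpoint lies in $\cA$. By \eqref{eq:w},
\[
h\,dx\,du=(4+o(1))\,\varphi(w)\,|m(w)|^{-s}|\xi|^s\;d\log|\xi|\;dw .
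\]
By Lemma \ref{lem:local}(iv), a point has at most one preimage for each sign of $w$. The $w$-coordinate of this preimage is within $o(1)$ of an exact $R$-preimage of $w''$, at which $\chi=1$. The absolute Jacobian from $(\log|\xi|,w)$ to $(\log|x''|,w'')$ is $|R'(w)|(1+o(1))$. Since $|m(w)|^{-1}\le1+1/(4\delta)$, Lemma \ref{lem:oned} bounds the image density by $(\theta_1+o(1))h$.

\emph{Step 6: steps from $\cA_0$, and long steps.} Use $(x,\xi)$ as coordinates on $\cA$. Then $\Delta=\xi-x$, $4w+1=-x/\Delta$ and $|\Delta|\ge|x|/C$. From $u=x^4\tau(x,w)$ we get
\[
\partial_xu=O(|x|^3),\qquad \partial_\xi u=(1+o(1))\,x^5\Delta^{-2}.
\]
Thus $h\,dx\,du\le C\Delta^{-2}\,dx\,d\xi$. Before reduction by periods, the new point is
\[
(x',y')=\big(\xi,\ \psi(x)+\psi'(x)\Delta+b_3u^2+b_4u\Delta\big)+e_n(f).
\]
Its differential is
\begin{equation}\label{eq:diff}
\frac{\partial(x',y')}{\partial(x,\xi)}=\begin{pmatrix}o(1)&1+o(1)\\-\Delta(1+o(1))&-x(1+o(1))\end{pmatrix}.
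\end{equation}
The change from $(x,y)$ to $(x,u)$ preserves area. So each preimage contributes at most $C|\Delta|^{-3}$ to the image density.

On $\cA_0$ we have $\Delta=-x(1+o(1))$, $u'=\frac12x^2(1+o(1))$ and $|x'|\le C|x|^{10/9}$. The preimages of a point lie in two boxes of side $o(|x|)$, so by \eqref{eq:diff} there are at most two. The image lies in $\cS$, where $h(z')\ge|x|^{-3.02}/C$. The image density is therefore $o(h)$.

For a long step with period vector $\ell$, we have $|\Delta|\asymp|\ell|$. By \eqref{eq:diff}, the map is injective on the box $|x|\le\varepsilon$, $|\xi-x'|\le\varepsilon$, which contains all preimages of the unreduced point. Summing over the planar lattice, the image density is at most $C\sum_{\ell\ne0}|\ell|^{-3}\le C=o(h)$.

\emph{Step 7: iteration.} Steps 3--6 show that for small $\varepsilon$ all transitions together send $h$ to a density at most $\theta^2h$, for some $\theta<1$. Each bound is uniform in the perturbations. Start with the measure $h\,dx\,du$, and let $h_j$ be the density at time $j$ of the orbits that reach that time through a chain of transitions. Transitions take one or two steps, so induction gives $h_j\le\theta^jh$. By Step 1, an orbit as in the statement, with $n\ge5$, contributes to $h_{n-5}$ or to $h_{n-4}$. Since $h\ge1$ is integrable, the lemma follows.
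\end{proof}

The same $C$ and $\theta$ remain valid when $\varepsilon$ is decreased, because the set in the lemma only shrinks.

\begin{lemma}[Entrance into the trap]\label{lem:entrance}
For small $\varepsilon$ and every $X_0\in V\setminus\{z^*\}$, with probability at least $1/2$ the process enters $\cT$ or leaves $V$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the first time at which the process is in $\cT$, is outside $V$, or has just made a step that is not tame. On $\{\zeta>n+1\}$, the points $X_1,\dots,X_{n+1}$ almost surely form a perturbed orbit in $V\setminus\cT$. Its perturbations depend on $Z_1,\dots,Z_n$. These are independent of $X_1$, whose density is at most $Cf(X_0)^{-2\alpha}$. Lemma \ref{lem:area} gives
\[
\mathbb P(\zeta>n+1)\le Cf(X_0)^{-2\alpha}\theta^n,\qquad\text{hence}\qquad \mathbb E\zeta\le C\big(1+|\log f(X_0)|\big).
\]
Apply this at the first visit to $\{2^{-k-1}<f\le2^{-k}\}$. The expected number of visits to that set before $\zeta$ is then at most $Ck$. By \eqref{eq:wild}, the probability that some step before time $\zeta$ is not tame is at most $C\sum_{k\ge k_0}k2^{-k}$, where $k_0\to\infty$ as $\varepsilon\to0$. This is at most $1/2$ for small $\varepsilon$. Since $\zeta$ is almost surely finite, the lemma follows.
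\end{proof}

It remains to follow the process inside the trap.

\begin{theorem}[Dichotomy at order six]\label{thm:main}
Assume \textbf{A1}--\textbf{A3}. Let $\alpha>1$ and $X_0\ne z^*$.
\begin{enumerate}
\item[(a)] If $\Lambda(c)<1$, then almost surely $X_n\to z^*$ and $|X_n-z^*|^{1/n}\to\Lambda(c)^{1/(2|\Gamma|)}$. Newton's method without noise converges to $z^*$ from a nonempty open set.
\item[(b)] If $\Lambda(c)>1$, then almost surely $\{X_n\}$ is dense in $\T^2$. If $f$ is real-analytic, Newton's method without noise converges to $z^*$ only from a set of measure zero.
\end{enumerate}
The statements without noise also hold for functions on $\R^2$.
\end{theorem}

\begin{proof}
Orbits of $R$ converge to $\Gamma$ uniformly on $\overline W$. So for some $j$, the product $\prod_{i<j}|m(R^iw)|$ is at most $1/4$ on $\overline W$ in case (a), and at least $4$ in case (b). Consider a perturbed orbit starting in $\cT$. By Lemma \ref{lem:local}(iv), as long as it stays in $V$ it returns to $\cT$ every two steps. Moreover $|x|$ is at least halved, respectively doubled, every $2j$ steps. All points within such a block have comparable distance to $z^*$.

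(a) Lemma \ref{lem:capture} applies to the part of $\cT$ in a small ball around $z^*$. This proves both convergence statements. By Lemma \ref{lem:entrance} and L\'evy's zero--one law, the process visits $\cT$ at arbitrarily late times. From each late visit, all further steps are tame with probability at least $1/2$. So almost surely the process eventually follows a perturbed orbit from $\cT$. The errors in Lemma \ref{lem:local}(iv) then tend to zero, and the $w$-coordinates approach $\Gamma$ in cyclic order. This gives the rate.

(b) Every perturbed orbit from $\cT$ leaves $V$, and the sum of $f$ along it before the exit is $O(\varepsilon)$. By \eqref{eq:wild}, the process started in $\cT$ leaves $V$ with probability at least $1/2$. By Lemma \ref{lem:entrance}, it leaves $V$ with probability at least $1/4$ from every point of $V\setminus\{z^*\}$. L\'evy's zero--one law now shows that it almost surely does not converge to $z^*$. Density follows from Lemma \ref{lem:zeroone}.

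A Newton orbit converging to $z^*$ either hits $z^*$ or eventually stays in $V\setminus\cT$. By Lemma \ref{lem:area}, it meets a fixed null set. If $f$ is analytic, the Jacobian of $T$ is a quotient of analytic functions, and it is nonzero on $\cS$. It is therefore nonzero almost everywhere, so preimages of null sets under $T$ are null. This proves the last claim in (b). On $\R^2$ the proof is the same, without long steps.
\end{proof}

The periodic counterpart of \eqref{eq:example} is the trigonometric polynomial
\[
f_a(x,y)=q\big(\sin y+2a(1-\cos x)\big)+8(1-\cos x)^3+(1-\cos y)^2 .
\]
Both $P_a$ and $f_a$ are nonnegative and vanish only at the origin. Both have $N=6$, $\gamma=1$, $f_{yy}=2$, $f_{xxy}=4a$, $f_{xyy}=0$ and $f_{yyy}=-6$. Thus $c=a^3/1024$.

\begin{corollary}\label{cor:example}
For almost every starting point in $\R^2$, the Newton sequence of $P_{11}$ is defined and does not converge. For every $\alpha>1$, the iterates \eqref{eq:scheme} for $f_{11}$ are almost surely dense in $\T^2$, while those for $f_{10}$ converge almost surely.
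\end{corollary}

\begin{proof}
For $c=1331/1024$, the map $R$ sends each of the following intervals into the next:
\[
[0.999,\,1]\ \to\ [-0.31,\,-0.29]\ \to\ [-190,\,-130]\ \to\ [0.999,\,1].
\]
On them $|R'|=4c/|w|^5$ is at most $6$, $2600$ and $2\cdot10^{-10}$, respectively. So $c$ is regular, with a cycle of period three. On the same intervals $m$ exceeds $0.79$, $5.1$ and $1$, so $\Lambda>4$.

For $c=1000/1024$, use the intervals $[0.999,1]$, $[0.019,0.024]$ and $[-10^7,-10^6]$. There $|R'|$ is at most $4$, $2\cdot10^9$ and $4\cdot10^{-30}$, and $\Lambda<0.1$. Now apply Theorem \ref{thm:main}.

Finally, any limit of a Newton sequence is a critical point, because $\nabla f(z_n)=H(z_n)(z_n-z_{n+1})$. Since $q$ is strictly convex, the origin is the only critical point of $P_a$.
\end{proof}

\begin{remark}
By Remark \ref{rem:open}, the failure persists under small changes of the Taylor coefficients that keep the order equal to six. By Theorem \ref{thm:positive}(c), no lower order is possible in the plane. Adding squares of further variables to $P_{11}$ gives an example for Newton's method without noise in every dimension $d\ge2$.
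\end{remark}

We finally ask whether the positive definiteness assumption of \cite{HE} can be replaced by a checkable necessary and sufficient condition.

\begin{lemma}[Interlaced parameters]\label{lem:windows}
There is a nonempty perfect subset of $[\frac14,\frac12]$, each point of which is a limit both of regular parameters with $\Lambda<1$ and of regular parameters with $\Lambda>1$.
\end{lemma}

\begin{proof}
For $c\in[\frac14,\frac12]$, consider the inverse branch $S_c(w)=-(c/(1-w))^{1/4}$ and the interval $Y=[-1.25,-0.5]$. Direct estimates give
\[
S_c([0,0.76])\subset Y,\qquad S_c(Y)\subset[-0.76,-0.57],\qquad -\tfrac17\le S_c'\le-\tfrac1{16}\ \text{ on }Y .
\]
Also $1.4\le m\le1.8$ on $S_c(Y)$. So $S_c$ has a unique fixed point $w_c\in Y$, which depends analytically on $c$.

Let $\mathcal M$ be the set of $c\in(\frac14,\frac12)$ for which the orbit of $1$ lands on $w_c$ and avoids $-1/4$. We have $c=w_c^4(1-w_c)$. Hence $1-c+w_c$ is positive at $c=\frac14$ and negative at $c=\frac12$. At a zero of this function the orbit is $1\mapsto-w_c\mapsto w_c$. Thus $\mathcal M\ne\emptyset$.

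Fix $c_1\in\mathcal M$, with $R_{c_1}^k(1)=w_{c_1}$. This orbit avoids $0$, since otherwise it would be a cycle through $0$ and $\infty$. The function $D(c)=R_c^k(1)-w_c$ is analytic near $c_1$. It is not identically zero: otherwise $R_c^{k+1}(1)=R_c^k(1)$ for all $c\neq0$, whereas $1$ has period three for $c=1$. Choose $c_2$ arbitrarily close to $c_1$ with $D(c_2)\ne0$. For $c$ between $c_1$ and $c_2$, the first $k$ iterates of points near $1$ stay bounded and away from $0$ and $-1/4$.

\emph{The set $\mathcal M$ has no isolated point.} Consider $R_c^k(1)-S_c^n(-w_c)$. At $c_2$ it tends to $D(c_2)$ as $n\to\infty$. At $c_1$ it is nonzero, and its sign alternates with $n$. So for some $n$ it has a zero strictly between $c_1$ and $c_2$. That zero belongs to $\mathcal M$.

\emph{Both behaviors occur near $c_1$.} Put $t=\rho^n$, where $\rho$ is $1/2$ or $4/5$. Then $R_c^2(t)=1+O(t^{16})$ and $(R_c^2)'(t)=O(t^{15})$. In both cases $16^nt^{15}\to0$, because $16\,(4/5)^{15}<0.6$. Consider
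\[
G_n(c)=R_c^{k+2}(t)-S_c^n(t).
\]
We have $G_n(c_2)\to D(c_2)$. At $c_1$ the first term is $w_{c_1}+O(t^{16})$. The second differs from $w_{c_1}$ by at least $16^{-n}/C$, with alternating sign. So for large $n$ of suitable parity, $G_n$ vanishes at some $c$ between $c_1$ and $c_2$.

For this $c$ the point $t$ is periodic. Its orbit is attracting, since
\[
|(R_c^{n+k+2})'(t)|\le C\,16^nt^{15}\to0 .
\]
In the product of $|m|$ over these $n+k+2$ points, $t$ contributes a factor comparable to $t$. The points $S_c^i(t)$, $2\le i\le n$, contribute factors in $[1.4,1.8]$. The remaining $k+2$ factors are bounded above and below. The product therefore lies between $(1.4\rho)^n/C$ and $C(1.8\rho)^n$. It tends to $0$ for $\rho=1/2$ and to $\infty$ for $\rho=4/5$.

The attracting cycle and the strict inequality for the product persist on an interval of parameters. There the cycle attracts $1$, by Remark \ref{rem:open}, so the orbit of $1$ avoids $0$. It hits $-1/4$ for only countably many $c$, since the rational functions $c\mapsto R_c^i(1)$ differ from $-1/4$ at $c=1$. Hence the interval contains regular parameters. The closure of $\mathcal M$ has all the required properties.
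\end{proof}

\begin{theorem}[Convergence is undecidable]\label{thm:undecidable}
Fix $\alpha>1$. No Blum--Shub--Smale machine over $\R$ decides, given $a$, either of the following questions.
\begin{enumerate}
\item[(a)] Does the scheme \eqref{eq:scheme} converge almost surely to the minimizer of $f_a$?
\item[(b)] Does Newton's method converge to the minimizer of $P_a$ from a set of positive measure?
\end{enumerate}
In particular, neither property is a semialgebraic condition on the coefficients.
\end{theorem}

\begin{proof}
The set of inputs on which such a machine halts with a given answer is a countable union of semialgebraic sets \cite[Chapter 2]{BCSS}. A decision procedure would therefore cover $\R$ by countably many points and open intervals, with a constant answer on each. The answer would then be locally constant outside a countable set. By Lemma \ref{lem:windows} and Theorem \ref{thm:main}, with $c=a^3/1024$, it fails to be locally constant at uncountably many $a$.
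\end{proof}

\section{Conclusion and Future Directions}

Global exploration cannot make up for the local behavior of Newton's method at a degenerate minimum. In the plane, the randomized scheme converges for all minima of order below six. From order six on, a unique analytic minimizer can repel almost every orbit, and no algorithm over the reals can identify the cases in which it does.

Several questions remain. Theorem \ref{thm:main} says nothing about parameters that are not regular, or about $\Lambda=1$. For chaotic parameters one expects an ergodic average of $\log|m|$ to replace $\log\Lambda$. Our divergence proof for the randomized scheme is two-dimensional. It also uses $\alpha>1$, since for $\alpha\le1$ the noise competes with the term $-\beta u^2$ and may restore convergence. We do not know whether a convex polynomial can repel Newton's method, or whether convergence is undecidable in the Turing model for rational coefficients.

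\end{document}
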